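# The exact value of variance estimation in the multi-armed bandit problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Most bandit algorithms discard the rewards they observe. For each arm they keep a count and a few running averages, typically the empirical mean and the empirical variance. The classical regret lower bounds allow a policy to remember everything, so they do not say what this compression costs. We study this cost for rewards in $[0,1]$ and any finite family of smooth running averages.

First, we consider policies that remain good when started from previously collected data, as the usual UCB policies do. We prove that for all of them an arm is as expensive as the hardest distribution with the same averages, and an upper-confidence policy attains this bound. This gives in closed form the best regret achievable with and without variance estimation. It also shows that no fixed family of averages comes within a constant factor of the unrestricted optimum.

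Second, we drop the requirement on previously collected data, and find that the answer then depends on the number of arms. With two arms, no finite family of averages yields an asymptotically optimal policy. With three or more arms, the counts and empirical means alone do.

## 1 Introduction and notations

There are $K\ge2$ arms. Arm $k$ has an unknown law $\nu_k$ on $[0,1]$, with mean $\mu_k$ and variance $\sigma_k^2$. Its $i$-th play returns $X_{k,i}\sim\nu_k$, and all these variables are independent. Put $\mu^*\triangleq\max_k\mu_k$ and $\Delta_k\triangleq\mu^*-\mu_k$. An *instance* is a family $(\nu_k)$ with $\mu^*<1$. If $T_k(n)$ counts the plays of arm $k$ in the first $n$ rounds, the *expected regret* is

$$\overline R_n\triangleq\sum_k\Delta_k\,\mathbb E\,T_k(n).$$

A policy is *uniformly good* if $\overline R_n=o(n^a)$ for every instance and every $a>0$. We write $Pg$ for $\int g\,dP$, and $\mathrm{kl}$ for the Kullback–Leibler divergence between Bernoulli laws. For a law $P$ on $[0,1]$ and $0\le x<1$, let

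$$\mathcal K(P,x)\triangleq\inf\{\mathrm{KL}(P,Q): Q\text{ is a law on }[0,1]\text{ with mean}>x\}.$$

By Lai and Robbins [14] and Burnetas and Katehakis [6], every uniformly good policy satisfies

$$\liminf_{n\to\infty}\frac{\mathbb E\,T_k(n)}{\log n}\ge\frac1{\mathcal K(\nu_k,\mu^*)}\qquad\text{whenever }\Delta_k>0.\tag{1}$$

A policy is *asymptotically optimal* if this ratio converges to the right-hand side on every instance. Such policies exist [10, 12]. We shall use the dual formula of Honda and Takemura [12] (see also [10]):

$$\mathcal K(P,x)=\sup_{0\le\theta<1}Pf_{\theta,x},\qquad f_{\theta,x}(y)\triangleq\log\Big(1-\theta+\theta\,\frac{1-y}{1-x}\Big).\tag{2}$$

It shows that $\mathcal K$ is jointly lower semicontinuous, convex in $P$, nondecreasing in $x$, and at most $\log\frac1{1-x}$. It also shows that moving mass upwards cannot increase $\mathcal K$.

A *summary* is a $C^1$ map $\phi:[0,1]\to\mathbb R^d$ such that $\phi_1(y)=y$ and $1,\phi_1,\dots,\phi_d$ are linearly independent. Let

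$$S_{k,s}\triangleq\sum_{i=1}^s\phi(X_{k,i}).$$

When the arms have been played $\mathbf s=(s_1,\dots,s_K)$ times, the *state* is $(s_k,S_{k,s_k})_{k\le K}$. A *$\phi$-policy* is any measurable map from states to distributions over the arms. It need not be an index policy, and it may depend on the time $|\mathbf s|\triangleq\sum_ks_k$. UCB1 [4] and kl-UCB [7] are $\phi$-policies for $\phi(y)=y$. The variance-based policies of Audibert, Munos and Szepesvári [2, 3] are $\phi$-policies for $\phi(y)=(y,y^2)$.

A $\phi$-policy can be started from existing data, as in [17]. For a deterministic $\mathbf s$, let $\overline R_n(\mathbf s)$ be its expected regret over $n$ rounds when it starts from the state $(s_k,S_{k,s_k})_{k\le K}$. We call the policy *restartable* if

$$\max_{|\mathbf s|\le n}\overline R_n(\mathbf s)=o(n^a)\qquad\text{for every instance and every }a>0 .$$

The usual proofs of logarithmic regret for UCB policies, such as that of [2, Theorem 4], never use the way earlier samples were collected. They therefore give restartability as well.

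Finally, let $\mathcal M$ be the convex hull of $\phi([0,1])$. For $M\in\mathcal M$, define

$$D_\phi(M,x)\triangleq\inf\{\mathcal K(P,x):P\phi=M\}.$$

## 2 The best restartable policy

### 2.1 The algorithm

Let $\beta_t\triangleq1/(t\log^2(et))$, $B_{k,0,t}\triangleq1$ and, for $s\ge1$,

$$B_{k,s,t}\triangleq\sup\Big\{x\in[0,1):\ s\,D_\phi(S_{k,s}/s,\,x)\le\log\frac{s+1}{\beta_t}\Big\}.$$

**$\phi$-UCB policy:** when the counts are $\mathbf s$, choose an arm with the largest $B_{k,s_k,|\mathbf s|+1}$.

This is the adaptive scheme of [2, Section 3.1] with a different confidence bound. The bound rests on the following known consequence of the universal portfolio inequality [9] (see [1, 16]).

**Lemma 1** *Let $\hat P_s$ be the empirical law of the first $s$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu<1$. With probability at least $1-\beta$, we have $s\,\mathcal K(\hat P_s,\mu)\le\log\frac{s+1}\beta$ for all $s\ge1$.*

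**Theorem 1** *The $\phi$-UCB policy is restartable. On every instance and for every suboptimal arm $k$,*

$$\limsup_{n\to\infty}\frac{\mathbb E\,T_k(n)}{\log n}\le\frac1{D_\phi(\nu_k\phi,\mu^*)}.$$

**Proof** See Section A.1.

For the moments $\phi(y)=(y,\dots,y^d)$, this constant was first obtained by Honda and Takemura [13], with a different policy. We include Theorem 1 in order to attain it within the class of restartable $\phi$-policies. Our contribution is the converse.

### 2.2 A matching lower bound

Let $P^{(m)}$ be the law of $\phi(Y_1)+\dots+\phi(Y_m)$ for i.i.d. $Y_i\sim P$. Call a law $\nu$ *regular* if $\nu\phi$ is interior to $\mathcal M$ and one of the following holds:

- $\nu$ has finite support;
- for some $r$, the law $\nu^{(r)}$ has a nonzero absolutely continuous part.

**Theorem 2** *Consider an instance with a single optimal arm, and a suboptimal arm $k$ whose law is regular. Every restartable $\phi$-policy, started with no data, satisfies*

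$$\liminf_{n\to\infty}\frac{\mathbb E\,T_k(n)}{\log n}\ge\frac1{D_\phi(\nu_k\phi,\mu^*)}.\tag{3}$$

*For $\phi(y)=(y,\dots,y^d)$, this holds as soon as $\nu_k$ has finite support or a nonzero absolutely continuous part.*

**Proof** See Section A.2.

Inequality (1) gives (3) only when $\nu_k$ happens to be the hardest law with its averages. At other laws a policy might hope to do better, since it acts on every intermediate value of its averages and sees them with unlimited precision. We know of no earlier lower bound that exceeds (1) for this class.

### 2.3 The mean and the variance

**Proposition 1** *Let $\nu$ have mean $\mu$ and variance $\sigma^2$, and let $x=\mu+\Delta\in(\mu,1)$. Write $D_1$ and $D_2$ for $D_\phi(\nu\phi,x)$ when $\phi(y)=y$ and $\phi(y)=(y,y^2)$. Then $D_1=\mathrm{kl}(\mu,x)$ and*

$$D_2=\mathrm{kl}\Big(\frac{\sigma^2}{\sigma^2+(1-\mu)^2},\ \frac{\sigma^2+(1-\mu)\Delta}{\sigma^2+(1-\mu)^2}\Big)\ \ge\ \frac{\Delta^2}{2\sigma^2+\frac43\Delta}.\tag{4}$$

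**Proof** See Section A.3. The extremal laws are those identified in [13].

Together with Theorems 1 and 2, this says exactly what variance estimation is worth to a restartable policy, on the instances covered by Theorem 2.

- With means alone, the best coefficient of $\log n$ in the regret is $\sum_{k:\Delta_k>0}\Delta_k/\mathrm{kl}(\mu_k,\mu^*)$. So kl-UCB is optimal in this class even for rewards that are far from Bernoulli. Each term is at least $\mu^*(1-\mu^*)/\Delta_k$, even for a deterministic arm. The variance-dependent bound of [2] is therefore out of reach.
- With means and variances, the best contribution of arm $k$ is $\Delta_k/D_2$, with $D_2$ evaluated at $(\nu_k,\mu^*)$. This is at most $2\sigma_k^2/\Delta_k+4/3$.

### 2.4 How many averages are needed

For $0<\gamma<1$, let $\Gamma_\phi(\gamma)$ be the supremum of $\mathcal K(\nu,x)/D_\phi(\nu\phi,x)$ over $x\le1-\gamma$ and regular laws $\nu$ with mean below $x$. By Theorems 1 and 2, this is the worst-case factor lost by the best restartable $\phi$-policy on such arms when $\mu^*\le1-\gamma$.

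**Theorem 3**

*(i) For the mean and the variance, $\Gamma_\phi(\gamma)\le7/(3\gamma)$.*

*(ii) Some summary of dimension $\lceil\log_2(1/\gamma)\rceil+3$ has $\Gamma_\phi(\gamma)\le5$.*

*(iii) Every summary of dimension $d$ has $\Gamma_\phi(\gamma)\ge2^{-14}\gamma^{-1/d}$.*

**Proof** See Section A.4.

So the variance gives optimality up to a constant factor when $\mu^*$ stays away from $1$. In general, $\Theta(\log(1/\gamma))$ averages are necessary and sufficient, and every fixed summary loses an unbounded factor.

## 3 Bounds without restarts

We now require good behaviour only when the policy starts with no data. For every summary $\phi$, the next two theorems show that *an asymptotically optimal $\phi$-policy exists if and only if $K\ge3$.*

### 3.1 Two arms

**Theorem 4** *Let $K=2$. For every summary $\phi$ there are $\varepsilon>0$ and an instance, with finitely supported laws and arm 2 suboptimal, on which every uniformly good $\phi$-policy satisfies*

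$$\liminf_{n\to\infty}\frac{\mathbb E\,T_2(n)}{\log n}\ge\frac{1+\varepsilon}{\mathcal K(\nu_2,\mu^*)}.$$

**Proof** See Section B.1.

The reason is that the counts follow a path in the plane, and two such paths cannot cross without meeting. The policy is thus a monotone branching program, in the sense of [15], that reads the partial sums of arm 2. We show that such a program cannot accumulate the optimal likelihood ratio.

Theorem 4 does not contradict the low-memory algorithms of [5], whose statistics depend on the order of the observations. Gore and Kalyanakrishnan [11] study a different restriction, in which an index sees the full history of its arm but not the time.

### 3.2 Three or more arms

With a third arm the paths can pass around each other. The policy below records a short run of individual rewards in the *time* at which it plays an arm. It records the outcome of a test in the *parity* of the count of a third arm. Using past actions as memory is an idea that goes back at least to Cover [8].

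Let $n_j\triangleq\lceil e^{j^2}\rceil$. Epoch $j$ consists of the rounds in $(n_j,n_{j+1}]$. During epoch $j$, we use the following functions of the current counts $T_k$ and reward sums $S_k$.

- An arm is *known* if $T_k\ge j^5$.
- The *leader* $\ell$ is the most played arm. All ties go to the smallest label.
- The *helper* of an arm $k\ne\ell$ is the arm with the smallest label outside $\{k,\ell\}$.
- The *reading* of arm $k$ is $(T_k,\lfloor jS_k\rfloor)$.

We also fix a forest of depth $H\triangleq\lceil j^{3/2}\rceil$. It has one root labelled $(c,z)$ for each pair of integers $0\le c<j^5$ and $0\le z\le j^6$. The roots are arranged by nonincreasing $c$. A node labelled $(c,z)$ at depth less than $H$ has one child labelled $(c+1,z')$ for each $0\le z'\le j^6$. The nodes are listed in depth-first preorder.

Consider a node at depth $i\ge1$, and let $z_0,\dots,z_i$ be the second coordinates along the path from its root. Let $\tilde P$ be the empirical law of the $i$ numbers $(z_u-z_{u-1}+1)/j$, clipped to $[0,1]$. The node is *conclusive* in the current state if $S_\ell/T_\ell<1$ and

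$$i\,\mathcal K(\tilde P,S_\ell/T_\ell)>2j+2+\log(i+1).\tag{5}$$

**Timetable policy.** Epoch $j$ has three steps.

1. For $j^6$ rounds, play the leader.
2. For $k=1,\dots,K$, go through the following slot. In each of its rounds, play the leader, unless $k$ is currently unknown and the rule names another arm.
   - (a) One round: if the helper's count is odd, play the helper.
   - (b) One round per node: if the helper's count is even and the reading of $k$ equals the node's label, play the helper if the node is conclusive, and play $k$ if it is not.
   - (c) $j^5$ rounds: if the helper's count is even, play $k$.
3. In the remaining rounds, play the known arm with the largest empirical mean.

The forest has $\exp(O(j^{3/2}\log j))$ nodes. So for $j\ge j_0(K)$, steps 1 and 2 take at most $n_j$ rounds, the leader is known, and $j^5+2K<j^6$. In earlier epochs, play the arms in turn. The position in the timetable depends only on $\sum_kT_k$, so this is a deterministic $\phi$-policy for $\phi(y)=y$.

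**Theorem 5** *For $K\ge3$, the timetable policy is asymptotically optimal.*

**Proof** See Section B.2.

The policy is not meant for practical use. It shows that Theorem 2 is false without restartability. Two questions remain open: the exact constant for two arms without restartability, and the best constant of restartable policies on the instances excluded from Theorem 2.

## A Proofs for restartable policies

### A.1 Proofs of Lemma 1 and Theorem 1

Let $Y_i=(1-X_i)/(1-\mu)$ and $W_s=\int_0^1\prod_{i\le s}(1-\theta+\theta Y_i)\,d\theta$. Then $W$ is a nonnegative martingale of mean one. The product is a nonnegative combination of the monomials $\theta^i(1-\theta)^{s-i}$. Each has maximum at most $\binom si^{-1}$ and integral $\binom si^{-1}/(s+1)$. By (2), $\exp(s\mathcal K(\hat P_s,\mu))\le(s+1)W_s$, and Ville's inequality gives Lemma 1.

For Theorem 1, start from any $\mathbf s$ with $|\mathbf s|\le n$, so that the next $n$ rounds have $t\le2n$. Let $k^*$ be an optimal arm. Since $D_\phi(P\phi,x)\le\mathcal K(P,x)$, Lemma 1 gives $\mathbb P(\inf_sB_{k^*,s,t}<\mu^*)\le\beta_t$, and $\sum_t\beta_t<\infty$.

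The set of laws on $[0,1]$ is weakly compact and $\mathcal K$ is lower semicontinuous, so $D_\phi$ is jointly lower semicontinuous. Fix $0<D'<D_\phi(\nu_k\phi,\mu^*)$. There are $x<\mu^*$ and a neighbourhood $U$ of $\nu_k\phi$ in $\mathcal M$ on which $D_\phi(\cdot,x)\ge D'$. Hence $B_{k,s,t}\ge\mu^*$ implies that $sD'\le\log\frac{s+1}{\beta_{2n}}$ or $S_{k,s}/s\notin U$.

The first condition holds for $(1+o(1))\log n/D'$ values of $s$. The second has summable probabilities, by Hoeffding's inequality. Arm $k$ is played at most once with each count $s$. So its expected number of plays is at most $(1+o(1))\log n/D'$, uniformly in $\mathbf s$. Both assertions follow. ∎

### A.2 Proof of Theorem 2

The main step is to build a better arm that reproduces the *exact* value of the summary, at a cost close to $D_\phi$ per sample.

**Lemma 2** *Let $\nu$ be regular with mean below $x<1$. Put $M=\nu\phi$ and $D=D_\phi(M,x)$, and let $\varepsilon>0$. There are $\delta>0$, an integer $m$ and a law $Q\ge\delta\nu$ with mean in $(x,1)$ such that*

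$$\mathrm{KL}(\nu^{(m)},Q^{(m)})\le m(D+\varepsilon).$$

**Proof** We prove the bound with $4\varepsilon$ in place of $\varepsilon$.

*A hard law with finite support.* Choose $P$ with $P\phi=M$, and $Q_0$ with mean above $x$, such that $\mathrm{KL}(P,Q_0)\le D+\varepsilon$. We may take $P$ finitely supported. Indeed, let $g$ be the density with respect to $P$ of the absolutely continuous part of $Q_0$, so that $\mathrm{KL}(P,Q_0)=-P\log g$. By Carathéodory's theorem, some finitely supported $P'$ gives the same integrals as $P$ to $\phi$, $g$, $yg$ and $\log g$. Replace $P$ by $P'$, and $Q_0$ by $gP'+(1-P'g)\delta_1$. The mean of $Q_0$ does not decrease and the divergence does not increase.

*Adjusting the sum.* By linear independence, the vectors $\phi'(y)$, $0<y<1$, span $\mathbb R^d$. The inverse function theorem then gives a ball $B(z_0,\eta)$ with two properties. Each of its points is a sum of $d$ values of $\phi$. On it, $\mathrm{Leb}^{(d)}$ dominates a positive multiple of Lebesgue measure, where $\mathrm{Leb}$ is the uniform law on $[0,1]$.

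Since $M$ is interior to $\mathcal M$, there are an integer $w$ and a finitely supported law $P_1$ with $z_0+wP_1\phi=(d+w)M$. Take

$$Q=(1-3\delta)Q_0+\delta(\nu+P_1+\rho),$$

where the law $\rho$ is chosen below and may depend on $m$. Fix $\delta$ so small that $-\log(1-3\delta)\le\varepsilon$ and that $Q$ has mean above $x$ for every $\rho$. Its mean is below $1$ because $Q\ge\delta\nu$.

Let $l=\lfloor m^{2/3}\rfloor$. Split $m$ draws from $Q$ into three groups, of sizes $m'=m-l(d+w)$, $lw$ and $ld$. Prescribe the number of occurrences of each atom of $P$ in the first group, to within one of $m'P$. Prescribe the second group entirely, with numbers of occurrences within one of $lwP_1$. By the method of types, this event has probability at least

$$e^{-m(D+2\varepsilon)-o(m)},\tag{6}$$

uniformly in $\rho$. On it, the values of $\phi$ over these two groups sum to a fixed vector $z^\circ=mM-lz_0+O(1)$.

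Let $Z=\{z:|z-mM|\le l\eta/4\}$. By Chebyshev's inequality, $\nu^{(m)}(Z)\to1$. For large $m$ and $z\in Z$, the point $\zeta(z)=(z-z^\circ)/l$ lies in $B(z_0,\eta/2)$. We now arrange for the third group to contribute $l\zeta(z)$.

*Finite support.* Here $\nu^{(m)}$ has $m^{O(1)}$ atoms. For each atom $z\in Z$, choose $d$ points whose values of $\phi$ sum to $\zeta(z)$. Let $\rho$ be uniform on all the chosen points. The third group consists of $l$ repetitions of the $d$ points attached to $z$ with probability at least $e^{-O(l\log m)}=e^{-o(m)}$. Hence $Q^{(m)}(\{z\})$ has a lower bound of the form (6).

*Absolutely continuous part.* Take $\rho=\mathrm{Leb}$ and split the third group into $l$ subgroups of size $d$. Restrict the sums of the first $l-1$ subgroups to the ball $B(\zeta(z),\eta/(2l))$. The value then required of the last sum lies in $B(z_0,\eta)$. So the sum of the third group has a component whose density at $l\zeta(z)$ is at least $e^{-O(l\log l)}$. Hence, on $Z$, the law $Q^{(m)}$ dominates Lebesgue measure times a factor of the form (6).

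Moreover, $\nu^{(r)}$ dominates $\alpha$ times a law with density at most $C$, for some $\alpha>0$ and $C<\infty$. So $\nu^{(m)}$ has a component with density at most $C$ and mass at least $1-(1-\alpha)^{\lfloor m/r\rfloor}$.

*Conclusion.* In both cases $\nu^{(m)}=\nu'+\nu''$, where $\nu'\le e^{m(D+3\varepsilon)}Q^{(m)}$ and $\nu''$ has mass $o(1)$. Let $G=d\nu^{(m)}/dQ^{(m)}$, which is at most $\delta^{-m}$. On the set $\{G>2e^{m(D+3\varepsilon)}\}$ we have $\nu^{(m)}\le2\nu''$. Therefore, for large $m$,

$$\mathrm{KL}(\nu^{(m)},Q^{(m)})\le m(D+3\varepsilon)+\log2+o(1)\,m\log(1/\delta)\le m(D+4\varepsilon).\qquad∎$$

We turn to the theorem. Write $\nu=\nu_k$ and $D=D_\phi(\nu\phi,\mu^*)$. Fix $0<c<1/D$ and put $N=\lfloor c\log n\rfloor$. It suffices to show that $\mathbb P(T_k(n)\le N)\to0$. Choose $\varepsilon>0$ with $c(D+3\varepsilon)<1$, and take $Q,m,\delta$ from Lemma 2 with $x=\mu^*$.

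*Change of measure.* There is $b>0$ such that, for large $n$, all $s\le N$ and all measurable $\psi:\mathbb R^d\to[0,1]$,

$$Q^{(s)}\psi\ge\delta^m\,n^{-c(D+3\varepsilon)}\big(\nu^{(s)}\psi-n^{-b}\big).\tag{7}$$

To see this, reveal the sums $\Sigma_i$ over $\lfloor s/m\rfloor$ blocks of length $m$, and reveal the remaining samples individually. The likelihood ratio of these data under $\nu$ against $Q$ is at most $\delta^{-m}\prod_iG(\Sigma_i)$.

Under $\nu$, the variable $\log G(\Sigma_i)$ is bounded above and has mean at most $m(D+\varepsilon)$. So $\mathbb E\,G(\Sigma_i)^\lambda\le e^{\lambda m(D+2\varepsilon)}$ for some $\lambda>0$. By Markov's inequality, the product exceeds $e^{N(D+3\varepsilon)}$ with probability at most $e^{-\lambda\varepsilon N}$. Changing measure on the complementary event gives (7).

*Finding a bad restart.* Suppose that $\mathbb P(T_k(n)\le N)\ge p>0$ for infinitely many $n$, and consider large such $n$. Fix $a>0$ with

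$$Ka<b\qquad\text{and}\qquad(K+1)a+c(D+3\varepsilon)<1,$$

and let $h=\lfloor n^{1-a}\rfloor$. Call a time $t\in\{0,\dots,n-h\}$ *quiet* if the optimal arm $k^*$ is played in all of the rounds $t+1,\dots,t+h$.

The policy is uniformly good. So with probability at least $p/2$, we have $T_k(n)\le N$ and at most $n^a/4$ of the first $n$ plays are suboptimal. On this event at least $n/2$ times are quiet, and at those times the count vector belongs to

$$\mathcal S=\{\mathbf s:|\mathbf s|\le n-h,\ s_k\le N,\ s_i\le n^a/4\text{ for }i\ne k^*\}.$$

This set has at most $n^{1+Ka}$ elements.

For a state $\xi$, let $q(\xi)$ be the probability that the policy started from $\xi$ plays $k^*$ in each of the next $h$ rounds. The function $q$ depends on the instance only through $\nu_{k^*}$. Let $\xi_{\mathbf s}=(s_i,S_{i,s_i})_{i\le K}$ and $t=|\mathbf s|$. By the Markov property,

$$\mathbb P\big(T(t)=\mathbf s,\ t\text{ is quiet}\big)=\mathbb E\big[\mathbb 1_{\{T(t)=\mathbf s\}}\,q(\xi_{\mathbf s})\big]\le\mathbb E\,q(\xi_{\mathbf s}).$$

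Summing over $\mathcal S$ gives $\sum_{\mathbf s\in\mathcal S}\mathbb E\,q(\xi_{\mathbf s})\ge pn/4$. So some deterministic $\mathbf s\in\mathcal S$ has $\mathbb E\,q(\xi_{\mathbf s})\ge\frac p4n^{-Ka}$.

Now replace $\nu_k$ by $Q$. This new instance does not depend on $n$, and arm $k^*$ is suboptimal in it. Apply (7) to the function of $S_{k,s_k}$ obtained from $q(\xi_{\mathbf s})$ by integrating out the other arms. In the new instance we get

$$\overline R_n(\mathbf s)\ge c'\,n^{1-(K+1)a-c(D+3\varepsilon)}$$

for some $c'>0$. The exponent is positive, which contradicts restartability. This proves (3).

*Moments.* Let $\phi(y)=(y,\dots,y^d)$. If $\nu\phi$ lies on the boundary of $\mathcal M$, then some nonzero polynomial of degree at most $d$ is nonnegative on $[0,1]$ and has integral zero under $\nu$. Every law with the same moments is supported on its roots, and so equals $\nu$ by the Vandermonde determinant. In that case (3) is just (1).

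In the interior case, suppose that $\nu$ has a nonzero absolutely continuous part. Then so has $\nu^{(d)}$, because $(y_1,\dots,y_d)\mapsto\sum_i\phi(y_i)$ has a nonzero Jacobian almost everywhere. Hence $\nu$ is regular. ∎

### A.3 Proof of Proposition 1

The function $f=f_{\theta,x}$ is concave, so among the laws with mean $\mu$ the Bernoulli law minimizes $Pf$. Maximizing over $\theta$ gives $D_1=\mathrm{kl}(\mu,x)$.

Let $a=\mu-\sigma^2/(1-\mu)$, which lies in $[0,\mu]$. Let $P_0$ be the law on $\{a,1\}$ with mass $p=(\mu-a)/(1-a)$ at $1$. It has mean $\mu$ and variance $\sigma^2$. Let $g$ be the quadratic that agrees with $f$ at $1$, and to first order at $a$. Since $f'''\le0$, for each $y\in[0,1]$ there is $\xi$ with

$$f(y)-g(y)=\tfrac16f'''(\xi)(y-a)^2(y-1)\ge0.$$

Thus $Pf\ge Pg=P_0g=P_0f$ for every $P$ with the same two moments. By (2) and the Bernoulli case, $D_2=\mathcal K(P_0,x)=\mathrm{kl}(p,q)$ with $q=(x-a)/(1-a)$. This is the identity in (4).

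For the inequality, note that $u(1-u)\le p(1-p)+(u-p)$ for $u\ge p$. Substituting $z=(1-a)(u-p)$ and applying the Cauchy–Schwarz inequality, we get

$$\mathrm{kl}(p,q)=\int_p^q\frac{u-p}{u(1-u)}\,du\ge\int_0^\Delta\frac{z\,dz}{\sigma^2+z}\ge\frac{(\Delta^2/2)^2}{\sigma^2\Delta^2/2+\Delta^3/3}=\frac{\Delta^2}{2\sigma^2+\frac43\Delta}.\qquad∎$$

### A.4 Proof of Theorem 3

(i) Put $\lambda=\theta/(1-x)$, so that $f_{\theta,x}(y)=\log(1+\lambda(x-y))$. Recall that $\log(1+u)\le u-u^2/(2\max(1,1+u))$. For any $A\ge\max(\lambda,1+\lambda x)$, this and (4) give

$$\nu f_{\theta,x}\le\lambda\Delta-\frac{\lambda^2\sigma^2}{2A}\le\frac{A\Delta^2}{\max(\Delta,2\sigma^2)}\le\frac73AD_2.\tag{8}$$

The choice $A=1/(1-x)$ is always allowed, which proves (i).

(ii) Let $\phi$ consist of $y$, $y^2$ and the functions $\log(1+2^i(1-y))$ for $0\le i\le\lceil\log_2(1/\gamma)\rceil$. Write $D=D_\phi(\nu\phi,x)$, so that $D\ge D_2$. We have

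$$f_{\theta,x}(y)=\log(1-\theta)+\log(1+b(1-y)),\qquad b=\frac\theta{(1-\theta)(1-x)}.$$

If $b<1$, then $\lambda<1$, and (8) with $A=2$ gives $\nu f_{\theta,x}\le5D$.

Otherwise, let $b'$ be the largest available power of two not exceeding $b$, and let $\theta'$ be the corresponding parameter. Either $b'\ge b/2$ or $b'\ge1/\gamma$, and in both cases $\theta/2\le\theta'\le\theta$. Since $f_{\theta',x}$ is an affine function of $\phi$, we have $D\ge\nu f_{\theta',x}$. By concavity in $\theta$, this is at least $(\theta'/\theta)\,\nu f_{\theta,x}$. So $\nu f_{\theta,x}\le2D$.

(iii) Let $L=\gamma^{-1/d}/16$. Since $\Gamma_\phi\ge1$, we may assume $L\ge4$. Put $y_l=L^{-l}$ for $0\le l\le d$. Any $d+1$ vectors of $\mathbb R^d$ are dependent, so there are reals $c_l$ with

$$\sum_lc_l\big(\phi(1-y_l)-\phi(1)\big)=0,\qquad\sum_l|c_l|=\tfrac12 .$$

Let $W_i=\sum_{l\ge i}c_ly_l$. Then $W_{d+1}=0$, and $W_0=0$ because $\phi_1(y)=y$. Choose $i\in\{1,\dots,d\}$ maximizing $2^i|W_i|$. Change the sign of $c$ if necessary, so that $W\triangleq W_i>0$.

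Some $|c_l|$ is at least $1/(2d+2)$, so some $|W_l|$ is at least $L^{-d}/(4d+4)$. The choice of $i$ then gives

$$W\ge\tfrac12(4L)^{-d},\qquad|c_l|\,y_l\le|W_l|+|W_{l+1}|\le\tfrac32\,2^{i-l}W.\tag{9}$$

Let $\nu$ put mass $c_l^+$ at $1-y_l$, let $P$ put mass $c_l^-$ there, and let both put the rest at $1$. Then $\nu\phi=P\phi$. Let $u=\sum_{l\ge i}c_l^+y_l$, so that $W\le u\le3W$, and define $x$ by $1-x=u-W/2$. The mean of $\nu$ is below $x$, and $1-x\ge W/2\ge\gamma$.

The variable $(1-X)\mathbb 1_{\{1-X\le y_i\}}/y_i$ lies in $[0,1]$. Its mean is $u/y_i$ under $\nu$, and at most $(u-W/2)/y_i$ under any law with mean above $x$. By data processing and the bound $\mathrm{kl}(p,q)\ge(p-q)^2/(2p)$ for $q\le p$,

$$\mathcal K(\nu,x)\ge\frac{W^2}{8uy_i}\ge\frac W{24y_i}.$$

Form $Q$ from $P$ by multiplying the mass at $1-y_l$ by $16^{l-i}$ for each $l<i$, and moving the removed mass to $1$. By (9), the mean of $1-X$ under $Q$ is at most $u-W+\frac32W\sum_{r\ge1}8^{-r}<1-x$. Hence

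$$\mathcal K(P,x)\le\mathrm{KL}(P,Q)\le\frac{3W\log16}{2y_i}\sum_{r\ge1}r\Big(\frac2L\Big)^r\le\frac{34W}{Ly_i}.$$

To make $\nu$ regular, mix both $\nu$ and $P$ with a vanishing amount of one finitely supported law whose summary is interior to $\mathcal M$. The two estimates survive in the limit, by lower semicontinuity and by convexity respectively. So $\Gamma_\phi(\gamma)\ge L/816\ge2^{-14}\gamma^{-1/d}$. ∎

## B Proofs of Theorems 4 and 5

### B.1 Proof of Theorem 4

*The instance.* Let $x=1/2$. The derivatives of the functions $f_{\theta,x}$, $0<\theta<1$, have distinct poles, so they are linearly independent. We can therefore fix $f=f_{\theta,x}$ outside the span of $1,\phi_1,\dots,\phi_d$. For a word $w$ with letters in $[0,1]$, put

$$S(w)=\sum_i\phi(w_i),\qquad F(w)=\sum_if(w_i).$$

Let $r=d+1$. The vectors $(\phi'(y),f'(y))$ span $\mathbb R^r$, so the map $(S,F)$ on words of length $r$ is a local diffeomorphism at some point. Hence there are $\delta>0$ and words $a,b,c$ of length $r$ with

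$$S(a)=S(b)=S(c),\qquad F(b)=F(a)+r\delta,\qquad F(c)=F(a)+\delta.$$

For $1\le i\le r$, let $u_i$ be the word $a_1\cdots a_{i-1}b_i\cdots b_r$, followed by $i$ copies of $c$ and $r-i$ copies of $a$. Put $u_{r+1}=u_1$. Then

$$S(u_ia_i)=S(u_{i+1}b_i),\qquad F(u_{i+1}b_i)=F(u_ia_i)+\delta\qquad(1\le i\le r).\tag{10}$$

Indeed, up to the order of the letters, passing from $u_ia_i$ to $u_{i+1}b_i$ with $i<r$ replaces one copy of $a$ by $c$. For $i=r$, it replaces one copy of $a$ by $b$, and $r-1$ copies of $c$ by $a$. All the words in (10) have length $m=r^2+r+1$.

Let $Q$ be a law with mean $x$ whose support is finite and contains the letters of $a$, $b$ and $c$. Let $\nu=e^fQ$. Since $e^{f(y)}=1+2\theta(x-y)$, this is a probability law with mean below $x$. By (2),

$$0<\kappa\triangleq\mathrm{KL}(\nu,Q)=\nu f\le\mathcal K(\nu,x).$$

The instance is $\nu_1=\delta_x$, $\nu_2=\nu$. Suppose that a uniformly good $\phi$-policy has $\mathbb E\,T_2(n)\le(1+\varepsilon)\log n/\kappa$ for infinitely many $n$. We derive a contradiction when $\varepsilon\in(0,1)$ is below a threshold that depends only on the objects just constructed.

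*A nearly optimal test.* For large such $n$, let $N=\lceil(1+2\varepsilon)\log n/\kappa\rceil$ and $E=\{T_2(n)\le N\}$. This event depends only on the first $N$ rewards of arm 2 and on the randomization of the policy. A subscript will indicate the law of arm 2. By Markov's inequality, $\mathbb P_\nu(E)\ge\varepsilon/3$.

Under $Q'=e^{-\varepsilon\kappa}Q+(1-e^{-\varepsilon\kappa})\delta_1$, arm 1 is suboptimal. Uniform goodness gives $\mathbb P_{Q'}(E)\le n^{-1+\varepsilon}$, and therefore

$$\mathbb P_Q(E)\le e^{\varepsilon\kappa N}n^{-1+\varepsilon}\le e^{-(1-4\varepsilon)\kappa N}.$$

Realize the randomization by one uniform variable for each pair of counts. This is legitimate because no pair is visited twice. With probability at least $\varepsilon/6$, these variables give $E$ a conditional $\nu$-probability of at least $\varepsilon/6$. So we can fix their values in such a way that the resulting deterministic policy has

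$$\nu^{\otimes N}(E)\ge\varepsilon/6,\qquad Q^{\otimes N}(E)\le(6/\varepsilon)\,e^{-(1-4\varepsilon)\kappa N}.$$

*The test must follow the likelihood ratio.* Let $\tilde\nu$ and $\tilde Q$ be these two product laws conditioned on $E$. Under $\tilde\nu$, the mean of $F$ is $N\kappa+O(\sqrt N)$. Hence, for large $n$,

$$\mathrm{KL}(\tilde\nu,\nu^{\otimes N})+\mathrm{KL}(\tilde\nu,\tilde Q)=\tilde\nu F+\log Q^{\otimes N}(E)-2\log\nu^{\otimes N}(E)\le5\varepsilon\kappa N.$$

Apply the chain rule over $\lfloor N/m\rfloor$ consecutive blocks of $m$ letters. There is a prefix $h$, of positive $\tilde\nu$-probability, after which the two conditional divergences for the next block sum to at most $6\varepsilon\kappa m$. By Pinsker's inequality,

$$|\tilde Q(w\mid h)-\nu^{\otimes m}(w)|\le\sqrt{6\varepsilon\kappa m}$$

for every word $w$ of length $m$ over the support of $Q$.

Let $V(v)$ be the $Q^{\otimes N}$-probability of $E$ given the prefix $v$. Then $\tilde Q(w\mid h)=Q^{\otimes m}(w)V(hw)/V(h)$, so

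$$\Big|\frac{V(hw)}{V(h)}-e^{F(w)}\Big|\le\frac{\sqrt{6\varepsilon\kappa m}}{Q^{\otimes m}(w)}.$$

For $\varepsilon$ small enough, (10) now gives

$$V(hu_ia_i)<V(hu_{i+1}b_i)\qquad(1\le i\le r).\tag{11}$$

*Paths cannot cross.* Suppose that the rewards of arm 2 begin with a word $v$. Let $\tau(v)\in\mathbb N\cup\{\infty\}$ be the number of plays of arm 1 before play number $|v|+1$ of arm 2. For words of length $N$, the event $E$ is $\{\tau\ge n-N\}$.

Arm 1 is deterministic. So for a letter $y$, the number $\tau(vy)$ is the least $t\ge\tau(v)$ such that the policy chooses arm 2 when the counts are $(t,|v|+1)$ and the summary of arm 2 is $S(vy)$.

Suppose that $|v|=|v'|$, $S(vy)=S(v'y')$ and $\tau(v)\ge\tau(v')$. By induction, $\tau(vyw)\ge\tau(v'y'w)$ for every continuation $w$, and so $V(vy)\ge V(v'y')$. By contraposition, (10) and (11) force

$$\tau(hu_1)<\tau(hu_2)<\dots<\tau(hu_r)<\tau(hu_1),$$

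which is impossible. ∎

### B.2 Proof of Theorem 5

*What a slot does.* In step 2, each arm other than the leader is played at most $j^5+2K<j^6$ times. The leader therefore does not change during steps 1 and 2.

Consider the slot of an unknown arm $k$ with initial reading $(c,z)$. After (a), the helper's count is even. We claim that the nodes at which rule (b) applies form a descending path from the root $(c,z)$.

- Every node listed before this root is another root or has first coordinate above $c$. None of them matches the reading.
- Suppose that $k$ is played at a node of depth less than $H$ and is still unknown. Its new reading is the label of exactly one child. The nodes listed in between are other children or their descendants, and none of them matches.
- If $k$ is played at depth $H$, its count becomes $c+H+1$. All later nodes have first coordinate at most $c+H$.
- Once the helper is played, or $k$ becomes known, only the leader is played for the rest of the slot.

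This proves the claim. Let $Y_1,Y_2,\dots$ be the unused rewards of arm $k$ at the start of the slot. They are i.i.d. with law $\nu_k$ and independent of the past. Along the path,

$$Y_u\le(z_u-z_{u-1}+1)/j\le Y_u+2/j.$$

So (5) is evaluated on the true rewards of the slot, each rounded up by at most $2/j$. Say that $k$ is *dismissed* if its helper is played in (b). An arm that is not dismissed is known after (c).

*Mistaken leaders are rare.* Fix an instance. All statements below are for $j$ large enough, depending on the instance. Let $A_j$ be the event that, for all $k$ and all $s\ge j^5$, the mean of the first $s$ rewards of arm $k$ is within $1/j$ of $\mu_k$. By Hoeffding's inequality, $\mathbb P(A_j^c)=O(j^2e^{-2j^3})$.

Let $F_j$ be the event that no optimal arm is known at the end of step 2 of epoch $j$. On $A_j\setminus F_j$, step 3 plays only optimal arms. Each suboptimal arm then ends the epoch with at most $2n_j<n_{j+1}/K$ plays, so the next leader is optimal. In particular, $F_j\subset F_{j-1}\cup A_{j-1}^c$.

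Fix an optimal arm $k^*$. On $F_j\cap A_j$, the leader is suboptimal, its empirical mean stays below $\mu^*$, and $k^*$ is dismissed. By the monotonicity of $\mathcal K$, the empirical laws $\hat P_i$ of the rewards of $k^*$ in its slot then satisfy

$$i\,\mathcal K(\hat P_i,\mu^*)>2j+2+\log(i+1)$$

for some $i$. By Lemma 1, this has probability at most $e^{-2j-2}$ given the past. Hence

$$\mathbb P(F_j)\le e^{-2j-2}\,\mathbb P(F_{j-1})+\mathbb P(A_{j-1}^c)+\mathbb P(A_j^c).$$

The numbers $v_j=e^{(j+1)^2}\mathbb P(F_j)$ thus satisfy $v_j\le v_{j-1}/e+\varepsilon_j$ with $\sum_j\varepsilon_j<\infty$. It follows that

$$\sum_jn_{j+1}\,\mathbb P(F_j\cup A_j^c)<\infty.\tag{12}$$

*Counting the plays of a suboptimal arm $k$.* Step 3 of epoch $j$ and steps 1 and 2 of epoch $j+1$ last at most $2n_{j+1}$ rounds together. By (12), the expected total number of plays of $k$ in step 3, or as the leader in steps 1 and 2, is finite. As a helper, $k$ is played at most $2K$ times per epoch. It remains to count the plays in its own slots, of which there are at most $j^5$ in epoch $j$.

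Fix $0<\kappa<\mathcal K(\nu_k,\mu^*)$, and $\theta<1$ with $\nu_kf_{\theta,\mu^*}>\kappa$. Let $i_j=\lceil2j/\kappa\rceil$, which is at most $H$. Suppose that the leader is optimal, that $A_j$ holds, and that the path reaches depth $i_j$. The function $f_{\theta,x}(y)$ is Lipschitz in $(x,y)$ for $x$ near $\mu^*$. So at that node

$$\mathcal K(\tilde P,S_\ell/T_\ell)\ge\frac1{i_j}\sum_{u\le i_j}f_{\theta,\mu^*}(Y_u)-O(1/j).$$

The right-hand side of (5) is $(\kappa+o(1))\,i_j$. By Hoeffding's inequality, the node is conclusive outside an event of probability at most $e^{-cj}$, for some $c>0$. The expected number of plays of $k$ in its slot is therefore at most

$$i_j+j^5\big(e^{-cj}+\mathbb P(F_{j-1}\cup A_{j-1}^c)+\mathbb P(A_j^c)\big),$$

and the second term is summable in $j$.

The first $n$ rounds meet only epochs with $j\le\sqrt{\log n}$. Summing over these epochs gives

$$\mathbb E\,T_k(n)\le\frac{\log n}\kappa+O\big(\sqrt{\log n}\big).$$

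Let $\kappa$ increase to $\mathcal K(\nu_k,\mu^*)$. Together with (1), this proves the theorem. ∎
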